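\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}

\title{Critical congestion costs and regularity\\ up to the final time in Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order variational Mean Field Games on the torus, with quadratic kinetic energy and a $C^{1,1}$ final cost. Prosinski and Santambrogio proved that suitable functions $J(m)$ of the optimal density are $H^1$ up to the final time when the congestion cost $G$ satisfies a polynomial growth condition. We show how far this condition can be relaxed. The conclusion holds for every superlinear, strictly convex $G$, finite or not, unless $G$ is \emph{critical}, which means that there is a maximal density $M$ at which $G$ is finite and $G'$ is infinite. It fails, for some analytic data, for every critical $G$ whose second derivative is continuous, positive, and monotone near $M$. The Fermi--Dirac entropy is an example. For these costs we bound the time derivative from below and from above in terms of the final pressure, and we show that no $W^{1,r}$ regularity with $r>1$ is common to all of them.
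\end{abstract}

\section{Introduction}

Mean Field Games (MFG), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe equilibria in a continuum of interacting agents. We deal with deterministic games in which each agent pays a price $g(m)$, increasing in the density $m$ at its position. Equilibria are then sought by minimizing a convex energy containing a primitive $G$ of $g$ (see \cite{carda}).

Using a duality argument that goes back to Brenier \cite{br}, Prosinski and Santambrogio \cite{PS} proved that $J(m)\in H^1_{loc}((0,T]\times\Td)$ when the final cost is $C^{1,1}$. Here $J$ is any function which quantifies the convexity of $G$ in the sense of \eqref{QP} below. Their estimate in space needs no upper bound on $G$. Their main result, the estimate in time up to $t=T$, is obtained by continuing the solution beyond $T$, and it requires
\[
\text{(Hpol)}\qquad G((1+a)s)\le (1+Ca)G(s)+C\quad\text{for small }a .
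\]
This excludes exponential costs, and all costs which impose a maximal density. We ask for which $G$ their theorem is actually true.

Later work leaves this question open. The Sobolev estimates of \cite{GM,GMST} allow more general Hamiltonians, but assume power growth. The bounds of Lavenant and Santambrogio \cite{LS1} give $m\in L^\infty$ near $T$ for real-valued costs with $G''(s)\ge c/s$ for large $s$, and so make (Hpol) harmless in that class. The papers \cite{CMS,LS2} treat a constraint $m\le M$ with a coupling that is bounded on $[0,M]$, and study the extra price which appears on the saturated set. The finer results of \cite{Mu1,Mu2,Por} concern couplings that are finite at every positive density.

Let $G$ be superlinear and strictly convex, and let $M\in(1,+\infty]$ be the end of its domain. We call $G$ critical if $G(M)<+\infty$ and $g(M)=+\infty$. We prove that the theorem of \cite{PS} holds for every non-critical $G$, with no other assumption on its growth or smoothness (Theorem \ref{thmPos}). Conversely, let $G$ be critical, with $G''$ continuous, positive, and monotone near $M$. Then the theorem fails in every dimension and for every initial datum of finite cost, for instance when the final cost is $\lambda\cos(2\pi x_1)$ with $\lambda$ large (Theorem \ref{thmNeg}). Behind this is a two-sided estimate, valid for all solutions with such a cost, which ties the time derivative to the integrability of the final pressure $g(m_T)$ (Theorem \ref{thmTwo}). Note that the answer is not monotone in the strength of the singularity. For $g(s)=(M-s)^{-\beta}$, regularity holds when $\beta\ge1$ and fails when $0<\beta<1$, while it holds again for bounded $g$.

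The model case of a critical cost is the Fermi--Dirac entropy, for which one minimizes
\[
\int_0^T\!\!\int_{\Td}\Big(\frac12m|v|^2+m\log m+(M-m)\log(M-m)\Big)dxdt+\lambda\int_{\Td}\cos(2\pi x_1)\,dm_T .
\]
Both $J(s)=\sqrt s$ and $J(s)=\sqrt{M-s}$ satisfy \eqref{QP}. For large $\lambda$ we will see that $\sqrt m$ is $H^1$ up to $T$ and that $\sqrt{M-m}$ is not.

The mechanism is the following. The density satisfies $m\le M-c_0(T-t)$ near $T$, with $c_0$ independent of the data. When $g$ is integrable, the total price of waiting at a point is thus bounded independently of the data. A large final cost then forces $m_T=M$ on a set of positive measure. On this set $m$ reaches $M$ with non-zero speed, which is too fast for $J(m)$.

Section \ref{SecMod} fixes the setting. In Section \ref{SecPrel} we use duality to approximate the minimizer by classical solutions, and in Section \ref{SecBounds} we bound the density. Section \ref{SecTime} contains the positive result, and Section \ref{SecLoss} the lower bound and the counterexamples. Several tools are borrowed. The reduction to an elliptic equation in space-time is due to Lions \cite{Lions} (see \cite{Mu1,Por}). Displacement convexity \cite{McC} was applied to MFG in \cite{LS1,GS}. Boundary barriers that exist when an integral diverges are classical for quasilinear equations \cite{Serrin}.

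\section{Mean Field Games with a maximal density: three classes of costs}\label{SecMod}

Let $\Td=\R^d/\mathbb Z^d$, $d\ge1$, and $Q_\tau=(\tau,T)\times\Td$. The symbols $\nabla$ and $\Delta$ refer to the space variable, $m_t$ is the density at time $t$, and $\wedge,\vee$ denote minimum and maximum. We minimize
\[
\mathcal B(m,v):=\int_{Q_0}\Big(\frac12m|v|^2+G(m)\Big)+\int_{\Td}\Psi\,dm_T
\]
among the weak solutions of $\partial_tm+\nabla\cdot(mv)=0$ with $m\ge0$ and $m_0=\overline{m_0}$. This problem is convex in the variables $(m,mv)$. The following assumptions are in force throughout.
\begin{description}
\item[(HG) --] $G:[0,\infty)\to\R\cup\{+\infty\}$ is convex, lower semicontinuous, and strictly convex on its domain. Moreover $G(0)=0$, $G(s)/s\to+\infty$ as $s\to\infty$, and $M:=\sup\dom G\in(1,+\infty]$.
\item[(Hdata) --] $\Psi\in C^{1,1}(\Td)$, and $\overline{m_0}$ is a probability measure for which $\inf\mathcal B<+\infty$.
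\end{description}
The optimal density exists and is unique, and we denote it by $m$. The curve $t\mapsto m_t$ is weakly continuous. In particular, if $M<+\infty$, then $m_t\le M$ for every $t$.

Let $g$ be the right derivative of $G$, and let $G(M)$ and $g(M)$ denote the limits as $s\uparrow M$. Exactly one of the following cases occurs.
\begin{itemize}
\item $G$ is \emph{unbounded}: $G(M)=+\infty$. This includes all real-valued costs, and barriers such as $-\log(1-s/M)$.
\item $G$ is \emph{critical}: $G(M)<+\infty$ and $g(M)=+\infty$.
\item $G$ is \emph{hard}: $g(M)<+\infty$. This is the density constraint of \cite{CMS}.
\end{itemize}
In the last two cases $M$ is finite.

The conjugate $G^*(p)=\sup_{s\ge0}(sp-G(s))$ is finite and $C^1$ on $\R$. Its derivative $\mu:=(G^*)'$ is non-decreasing, with $\mu(-\infty)=0$ and $\mu(+\infty)=M$. We have $G^*(p)=\int_{-\infty}^p\mu$, and $\mu(g(s))=s$ on $(0,M)$. If $g(M)=+\infty$, then $\mu<M$ on $\R$.

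The functions $J:\dom G\to\R$ considered in \cite{PS} are those for which there exist $J_*$ and $c>0$ with
\begin{equation}\label{QP}
G(s)+G^*(p)\ge sp+c|J(s)-J_*(p)|^2\qquad\text{for all }s\in\dom G,\ p\in\R .
\end{equation}
We will use a weaker condition. We say that $J$ is \emph{admissible} if it is continuous on $\dom G$ and
\begin{equation}\label{adm}
|J(\mu(p))-J(\mu(q))|^2\le(p-q)(\mu(p)-\mu(q))\qquad\text{for all }p,q\in\R .
\end{equation}

\begin{lemma}\label{lemAdm}
If $J$ satisfies \eqref{QP}, then $\sqrt{2c}\,J$ is admissible.
\end{lemma}
\begin{proof}
The choice $s=\mu(p)$ gives $J_*=J\circ\mu$. Adding \eqref{QP} for the pairs $(\mu(q),p)$ and $(\mu(p),q)$ gives \eqref{adm}. For $s\in\dom G$ and $b\in(0,M)$, the choice $p=g(b)$ gives
\[
c|J(s)-J(b)|^2\le G(s)-G(b)-g(b)(s-b).
\]
The right-hand side tends to $0$ as $b\to s$, since $g$ is monotone and integrable near $s$.
\end{proof}

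\section{Preliminary results on duality}\label{SecPrel}

For $u\in C^1(\overline{Q_0})$ set $p_u:=-\partial_tu+\frac12|\nabla u|^2$ and
\[
\mathcal A(u):=\int_{Q_0}G^*(p_u)-\int_{\Td}u(0,\cdot)\,d\overline{m_0}.
\]
We use two facts from \cite[Theorem 3.1 and Lemma 3.2]{PS}. The first is
\begin{equation}\label{dual}
\inf\{\mathcal A(u):u(T,\cdot)=\Psi\}=-\min\mathcal B .
\end{equation}
It comes from the Fenchel--Rockafellar theorem, which applies because $G^*$ is finite (see also \cite{carda,CMS}). The second is that every competitor $(\hat m,\hat v)$ of finite cost satisfies
\begin{multline}\label{gap}
\mathcal A(u)+\mathcal B(\hat m,\hat v)=\int_{Q_0}\Big(G(\hat m)+G^*(p_u)-\hat mp_u+\frac12\hat m|\hat v+\nabla u|^2\Big)\\
+\int_{\Td}(\Psi-u(T,\cdot))\,d\hat m_T .
\end{multline}

We now construct a minimizing sequence for $\mathcal A$ made of classical solutions of regularized games. Fix a probability density $\phi\in C_c^\infty(0,1)$ and put
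\[
\tilde\mu_\ve(p):=\int_0^1\mu(p+\ve s)\phi(s)ds,\quad \mu_\ve(p):=e^{\ve p}\big(\tilde\mu_\ve(p)+\ve^2\big),\quad F_\ve(p):=\int_{-\infty}^p\mu_\ve .
\]
Then $\mu_\ve:\R\to(0,\infty)$ is a smooth bijection with $\mu_\ve'\ge\ve\mu_\ve$, and $\mu_\ve\ge\mu$ on $[0,\infty)$. As $\ve\to0$ we have $\mu_\ve\to\mu$ and $F_\ve\to G^*$, uniformly on each half-line $(-\infty,R]$. Hence $\mu_\ve\ge\mu-o(1)$ and $F_\ve\ge G^*-o(1)$, uniformly on $\R$. Along a sequence $\ve_n\to0$ we write $\tilde\mu_n,\mu_n,F_n$.

\begin{proposition}\label{propApprox}
There exist $\ve_n\to0$, mollifications $\Psi_n\to\Psi$, and $u_n\in C^\infty(\overline{Q_0})$ such that $p_n:=p_{u_n}$ and $\rho_n:=\mu_n(p_n)$ satisfy
\begin{equation}\label{MFGn}
\partial_t\rho_n=\nabla\cdot(\rho_n\nabla u_n),\qquad u_n(T,\cdot)=\Psi_n,\qquad\int_{\Td}\rho_n(t,\cdot)=1 .
\end{equation}
Moreover $\mu(p_n)\to m$ a.e., $\rho_n\to m$ in $L^1(Q_0)$, and $(p_n)$ is bounded in $L^1(Q_\tau)$ for every $\tau>0$.
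\end{proposition}
\begin{proof}
By \eqref{dual} and approximation in $C^1$, there are smooth $\bar u_n$ with $\bar u_n(T,\cdot)=\Psi_n$ and $\mathcal A(\bar u_n)\to-\min\mathcal B$. Let $\mathcal A_n$ be the functional $\mathcal A$ with $F_n$ in place of $G^*$. We choose $\ve_n\to0$ so that $\mathcal A_n(\bar u_n)\le\mathcal A(\bar u_n)+1/n$.

For $c\in\R$, we minimize $\mathcal A_n$ among Lipschitz functions with $u(0,\cdot)=\bar u_n(0,\cdot)+c$ and $u(T,\cdot)=\Psi_n$. The integrand is a smooth function of $(\partial_tu,\nabla u)$ alone, with positive definite Hessian. The Euler--Lagrange equation is the first equation of \eqref{MFGn}. Setting $a_n:=\mu_n/\mu_n'\in(0,1/\ve_n]$, it can be written as
\begin{equation}\label{ell}
\mathcal L_nu:=\partial_{tt}u-2\nabla u\cdot\nabla\partial_tu+\nabla^2u\,\nabla u\cdot\nabla u+a_n(p_u)\Delta u=0 .
\end{equation}
For such integrands, the existence of a smooth subsolution and a smooth supersolution with the prescribed boundary values implies the existence of a minimizer, smooth up to the boundary. This is the Hilbert--Haar theory together with elliptic regularity: see \cite[Chapter 1]{Giusti} and \cite[Chapters 6, 11, 13, 14]{GT}, whose proofs are unchanged on the flat cylinder. Since $a_n$ is bounded, the functions
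\[
(1-t/T)(\bar u_n(0,x)+c)+(t/T)\Psi_n(x)\pm\Lambda t(T-t)
\]
are such barriers when $\Lambda$ is large.

The minimal value is a finite convex function of $c$. By Jensen's inequality it is at least $TF_n((c+c')/T)-c-c''$, for some constants $c',c''$. It therefore tends to $+\infty$ as $|c|\to\infty$. Let $u_n$ be the minimizer for an optimal $c$. The variation $u_n+s(T-t)$ gives $\int_{Q_0}\rho_n=T$. As the mass is constant in time, \eqref{MFGn} holds.

We have $\mathcal A(u_n)\le\mathcal A_n(\bar u_n)+o(1)\le-\min\mathcal B+o(1)$. By \eqref{gap}, the non-negative function $G(m)+G^*(p_n)-mp_n$ tends to $0$ in $L^1$, and a.e.\ along a subsequence. Consider a point where it does, and a cluster value $p\in[-\infty,+\infty]$ of $p_n$ there. If $p$ is finite, then $m=\mu(p)$. If $p=-\infty$ or $p=+\infty$, the inequalities $G^*(p_n)\ge sp_n-G(s)$, $s\in[0,M)$, force $m=0$ or $m=M$ respectively. Hence $\mu(p_n)\to m$ a.e., and so $\liminf\rho_n\ge m$ a.e. Thus $(m-\rho_n)_+\to0$ in $L^1$, and since the masses agree, $\rho_n\to m$ in $L^1$.

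Finally, let $\zeta$ be smooth, with $\zeta(0)=0$ and $\zeta=1$ on $[\tau,T]$. As in \cite[Section 4]{PS}, the density $m(t,x+\zeta(t)y)$ with velocity $v(t,x+\zeta(t)y)-\zeta'(t)y$ is a competitor, whose cost is bounded for $y\in[0,1]^d$. Averaging densities and momenta over $y$, we obtain a competitor of finite cost with density $1$ on $Q_\tau$. Then \eqref{gap} bounds $\int_{Q_\tau}(G^*(p_n)-p_n)$ from above. Since $M>1$, we have $G^*(p)-p\ge c|p|-C$ with $c>0$, and the last claim follows.
\end{proof}

From now on constants do not depend on $n$, and in computations we write $u,p,\rho$ for $u_n,p_n,\rho_n$. With $D:=\partial_t-\nabla u\cdot\nabla$, we have $\frac d{dt}\int\rho f=\int\rho\,Df$ and
\begin{equation}\label{ident}
D\rho=\rho\Delta u,\qquad Du=-p-\frac12|\nabla u|^2,\qquad D\Delta u=|\nabla^2u|^2-\Delta p .
\end{equation}
The convexity of $F_n\ge0$ also gives $\rho p\ge-F_n(0)\ge-C$. We set $\theta:=d/(d+2)$. If $f\in H^1(\Td)$ vanishes on a set of measure at least $\beta>0$, the Sobolev--Poincar\'e inequality in $L^{2/\theta}$ gives
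\begin{equation}\label{sob}
\eta^2\,|\{f\ge\eta\}|^\theta\le C(d,\beta)\int_{\Td}|\nabla f|^2\qquad\text{for all }\eta>0 .
\end{equation}

Upper bounds on the value function are usually derived from the growth of $G$. The next one uses the monotonicity of $\mu_n$ instead.

\begin{lemma}\label{lemU}
For every $\tau\in(0,T)$ there is $C$ such that $u_n\le C$ on $Q_\tau$ and $\int_{Q_\tau}\rho_n|\nabla u_n|^2\le C$.
\end{lemma}
\begin{proof}
We have $u(t,x)\le\Psi_n(x)+\int_t^Tp_+(s,x)ds$. By Proposition \ref{propApprox}, there is thus $k_0\ge\max\Psi$ such that $|\{u(t,\cdot)>k_0\}|\le1/2$ for all $t\ge\tau/2$ and all $n$. Fix $\Lambda_0\ge1$ with $\mu(\Lambda_0)\ge1$, and let $L(s):=\sup_{Q_s}(u-k_0)_+$. For $\tau/2\le s<s'\le\tau$ and $r\ge0$, define on $Q_s$
\[
\Lambda:=\Lambda_0+\frac{L(s)}{s'-s},\qquad z:=\big(u-k_0-r-\Lambda(s'-t)_+\big)_+,\qquad E_r:=\{z>0\}.
\]
The function $z$ vanishes at $t=s$ and at $t=T$, so $\int_{Q_s}\rho\,Dz=0$. By \eqref{ident} this gives $\int_{E_r}\rho(p-\Lambda)\le0$, and hence $\int_{E_r}\rho(p_+-\Lambda)\le C|E_r|$. Since $\mu_n$ is increasing, $\rho(p_+-\Lambda)\ge\mu_n(\Lambda)(p_+-\Lambda)$ everywhere. As $\mu_n(\Lambda)\ge1$, we obtain
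\[
\int_{E_r}p_+\le C\Lambda|E_r| .
\]
We also have $-\partial_tz+\frac12|\nabla z|^2\le p_+\mathbf 1_{E_r}$. Integrating over $(t,T)\times\Td$, we find
\[
\sup_t\int_{\Td}z(t,\cdot)+\int_{Q_s}|\nabla z|^2\le C\Lambda|E_r| .
\]
Let $V(t):=|\{z(t,\cdot)>\eta\}|$. Chebyshev's inequality and \eqref{sob} give
\[
|E_{r+\eta}|\le\sup_tV^{1-\theta}\int_s^TV^\theta dt\le C\Lambda^{2-\theta}\eta^{-(3-\theta)}|E_r|^{2-\theta}.
\]
Here $2-\theta>1$ and $|E_0|\le T$. By Stampacchia's lemma \cite[Chapter II, Lemma B.1]{KS}, $|E_r|=0$ for $r=C\Lambda^{(2-\theta)/(3-\theta)}$. This number bounds $L(s')$, and Young's inequality yields
\[
L(s')\le\frac12L(s)+C(s'-s)^{-(2-\theta)}+C .
\]
We iterate along $s_i=\frac\tau2(1+q^i)$, where $q<1$ and $q^{2-\theta}>1/2$. Since $L$ is bounded for each $n$, we get $L(\tau)\le C$.

For the second claim, \eqref{ident} gives
\[
\int_{Q_\tau}\rho\Big(p+\frac12|\nabla u|^2\Big)=\int_{\Td}(\rho u)(\tau,\cdot)-\int_{\Td}\rho(T,\cdot)\Psi_n\le C,
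\]
and we recall that $\rho p\ge-C$.
\end{proof}

\section{Bounds on the density}\label{SecBounds}

We start with displacement convexity, in a form where the threshold depends on time. For an affine function $\alpha(t)$, let
\[
y[\alpha](t):=\int_{\Td}m_t\big(\alpha(t)-m_t^{-1/d}\big)_+dx ,
\]
and define $y_n[\alpha]$ in the same way from $\rho_n$. With the convention $\infty^{-1/d}=0$, we have
\begin{equation}\label{ybound}
0\le y[\alpha](t)\le\big(\alpha(t)-M^{-1/d}\big)_+ .
\end{equation}

\begin{lemma}\label{lemConv}
Let $w=\rho^{-1/d}$, and let $\Theta$ be smooth, convex and non-decreasing. Then
\begin{equation}\label{conv}
\frac{d^2}{dt^2}\int_{\Td}\rho\,\Theta(\alpha-w)\ge\frac1d\int_{\Td}\rho^{1-1/d}\,\nabla\big[\Theta'(\alpha-w)\big]\cdot\nabla p\ge0 .
\end{equation}
The functions $y_n[\alpha]$ are convex and converge to $y[\alpha]$ in $L^1(0,T)$.
\end{lemma}
\begin{proof}
By \eqref{ident} and $(\Delta u)^2\le d|\nabla^2u|^2$,
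\[
D(Dw)=\frac wd\Big(\frac{(\Delta u)^2}d-|\nabla^2u|^2+\Delta p\Big)\le\frac wd\,\Delta p .
\]
The left-hand side of \eqref{conv} is therefore at least $-\frac1d\int\rho^{1-1/d}\Theta'(\alpha-w)\Delta p$. At a fixed time, $\rho^{1-1/d}$ and $\Theta'(\alpha-w)$ are non-negative, non-decreasing functions of $p$, so an integration by parts gives \eqref{conv}. Approximating the positive part shows that $y_n[\alpha]$ is convex. The convergence holds because the integrand is a Lipschitz function of the density.
\end{proof}

Thus $y[\alpha]$ agrees a.e.\ with a convex function, with which we identify it. We first show that unbounded costs keep the density away from $M$, up to the final time.

\begin{proposition}\label{propUnb}
If $G(M)=+\infty$, then $\|m\|_{L^\infty(Q_\tau)}<M$ for every $\tau\in(0,T)$.
\end{proposition}
\begin{proof}
Fix $K>d\|\nabla^2\Psi\|_\infty$ and $t_0\in(0,T)$ with $K(T-t_0)\le1/2$. By the method of characteristics, the problem $p_W=0$, $W(T,\cdot)=\Psi_n$ has a smooth solution on $\overline{Q_{t_0}}$, and $W\ge\min\Psi$. Along characteristics, $\nabla^2W=\nabla^2\Psi_n(I+(T-t)\nabla^2\Psi_n)^{-1}\le\nabla^2\Psi_n$, so that $\Delta W<K$. For $\kappa\in(1,M)$ we set
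\[
\sigma(t):=\mu_n^{-1}\big(\kappa e^{-K(T-t)}\big),\qquad U(t,x):=W(t,x)+\int_t^T\sigma(s)ds .
\]
Then $p_U=\sigma$ does not depend on $x$, and $\sigma'=Ka_n(\sigma)$. The first three terms of \eqref{ell} add up to $-(\partial_t-\nabla u\cdot\nabla)p_u$. Consequently
\[
\mathcal L_nU=a_n(\sigma)(\Delta W-K)<0 .
\]
On compact subsets of $(0,M)$, the functions $\mu_n^{-1}$ converge to $g$ boundedly and a.e. Hence
\[
\lim_{n\to\infty}\int_{t_0}^T\sigma(s)ds=\frac1K\int_{\kappa e^{-K(T-t_0)}}^{\kappa}\frac{g(s)}s\,ds .
\]
The right-hand side tends to $+\infty$ as $\kappa\uparrow M$. If $M=+\infty$ this is because $g\to+\infty$, and otherwise it is because $G(M)=+\infty$. By Lemma \ref{lemU}, we can fix $\kappa<M$ such that $u\le U$ at $t=t_0$ for all large $n$.

At an interior maximum of $u-U$ the first derivatives would agree, and ellipticity would give $0=\mathcal L_nu\le\mathcal L_nU<0$. So $u\le U$ on $Q_{t_0}$, with equality at $t=T$. Comparing the derivatives at $T$ gives $p(T,\cdot)\le\sigma(T)$, that is, $\rho(T,\cdot)\le\kappa$.

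Now take $\alpha(0)=M^{-1/d}$ and $\alpha(T)=\kappa^{-1/d}$. The function $y_n[\alpha]$ is convex, non-negative and zero at $T$, hence non-increasing. So is $y[\alpha]$, which tends to $0$ as $t\to0$ by \eqref{ybound}. Therefore $y[\alpha]=0$, and $m\le\alpha(\tau)^{-d}<M$ a.e.\ on $Q_\tau$.
\end{proof}

For critical costs the barrier above has bounded height. What remains true is the following estimate, whose independence of the data will be essential.

\begin{proposition}\label{propGap}
Suppose that $M<+\infty$ and $g(M)=+\infty$. There is $c_0>0$, depending only on $d$, $T$ and $G$, such that
\begin{equation}\label{lin}
m(t,x)\le M-c_0\min\{t,T-t\}\qquad\text{a.e.\ in }Q_0 .
\end{equation}
\end{proposition}
\begin{proof}
In this proof, constants depend only on $d,T,G$. Fix $\ell_0\ge0$ with $\mu(\ell_0)>1$. For $\ell\ge\ell_0$ write $y^\ell:=y[\mu(\ell)^{-1/d}]$, and note that $y^\ell\le1$ and $y^\ell(t)\le M|\{m_t>\mu(\ell)\}|$.

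Given $\eta>0$, let $\chi$ be smooth, equal to $0$ below $\ell$ and to $1$ above $\ell+\eta$, with $0\le\chi'\le2/\eta$. We use \eqref{conv} with $\alpha=0$ and with $\Theta$ defined on $(-\infty,0)$ by $\Theta'(-\mu_n(p)^{-1/d})=\chi(p)$ and $\Theta(-\infty)=0$. Since $\mu_n(\ell)\ge\mu(\ell)$, we have $0\le\Theta(-w)\le(\mu(\ell)^{-1/d}-w)_+$. Moreover $\chi(p)$ vanishes outside $\{\rho>\mu(\ell_0)\}$, a set of measure at most $1/\mu(\ell_0)<1$ at each time. By \eqref{sob},
\[
\frac{d^2}{dt^2}\int_{\Td}\rho\,\Theta(-w)\ge\frac1d\int_{\Td}\chi'(p)|\nabla p|^2\ge\frac\eta{2d}\int_{\Td}|\nabla\chi(p)|^2\ge c\eta\,|\{p(t,\cdot)\ge\ell+\eta\}|^\theta .
\]
We test this against a non-negative $\zeta\in C_c^\infty(0,T)$. At a.e.\ point where $m>\mu(\ell+\eta)$, we have $p_n>\ell+\eta$ for large $n$. Fatou's lemma thus gives
\begin{equation}\label{cacc}
\eta\int_0^T\zeta\,(y^{\ell+\eta})^\theta dt\le C\int_0^T|\zeta''|\,y^\ell\,dt .
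\end{equation}

Let $I_j$ be the open interval with centre $T/2$ and radius $\frac T4(1+2^{-j})$. For $R>0$, let $\ell_j:=\ell_0+R(1-2^{-j})$ and $Y_j:=\sup_{I_j}y^{\ell_j}$. Choose $\zeta\in C_c^\infty(I_j)$ with $|\zeta''|\le C4^j$, equal to $1$ within distance $2^{-j}T/16$ of $I_{j+1}$. As in \cite{LS1}, we use the fact that a convex function is at least its value at a given point on one whole side of that point. Then \eqref{cacc} gives
\[
Y_{j+1}^\theta\le CR^{-1}16^j\,Y_j,\qquad Y_0\le1 .
\]
Define $q<1$ by $q^{1-\theta}=1/16$, and take $R=Cq^{-\theta}$. By induction $Y_j\le q^j$. Hence $m\le\kappa_0:=\mu(\ell_0+R)$ for $T/4<t<3T/4$. Since $g(M)=+\infty$, we have $\kappa_0<M$.

Take now $\alpha(T/2)=\kappa_0^{-1/d}$ and $\alpha(T)=M^{-1/d}$. The convex function $y[\alpha]\ge0$ vanishes on $(T/2,3T/4)$, and tends to $0$ at $T$ by \eqref{ybound}. So it vanishes on $(T/2,T)$, where therefore $m\le\alpha(t)^{-d}$. This last function is convex and lies below its chord, which gives \eqref{lin} with $c_0=2(M-\kappa_0)/T$. The interval $(0,T/2)$ is treated symmetrically.
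\end{proof}

\section{Time regularity}\label{SecTime}

The continuation beyond $T$ used in \cite{PS} compresses the density, and this may have infinite cost. We replace it with an energy estimate truncated at a given level of the pressure.

\begin{lemma}\label{lemEnergy}
For every $\tau\in(0,T)$ there is $C$ such that, for all $n$ and all $\ell\in\R$,
\begin{gather*}
\int_{Q_\tau}\mu_n'(p_n)|\nabla p_n|^2\le C,\\
\int_{Q_\tau\cap\{p_n\le\ell\}}\mu_n'(p_n)|\partial_tp_n|^2\le C+C\int_{\Td}F_n\big(p_n(T,\cdot)\wedge(\ell+C)\big).
\end{gather*}
\end{lemma}
\begin{proof}
Let $\zeta$ be a smooth cut-off, equal to $0$ for $t\le\tau/2$ and to $1$ for $t\ge\tau$. By \eqref{ident},
\[
\frac d{dt}\int_{\Td}\rho\Delta u=\int_{\Td}\big(\rho|\nabla^2u|^2+\mu_n'(p)|\nabla p|^2\big).
\]
We multiply by $\zeta^2$, integrate by parts in time, and use $|2\zeta\zeta'\Delta u|\le\zeta^2|\nabla^2u|^2+d\zeta'^2$. This gives the first estimate, with $C=\|\Delta\Psi\|_\infty+d\int\zeta'^2$.

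For the second, let $\omega:=-\partial_tu\le p$. Let $\chi$ be smooth, with $0\le\chi'\le1$, $\chi'=1$ below $\ell$ and $\chi'=0$ above $\ell+1$. Set
\[
b(t):=\int_{\Td}\chi(\omega)\,\partial_t\rho=-\int_{\Td}\rho\,\chi'(\omega)\nabla u\cdot\nabla\omega .
\]
We have $\partial_{tt}\rho=\nabla\cdot(\partial_t\rho\,\nabla u-\rho\nabla\omega)$ and $\partial_t\omega=\partial_tp+\nabla u\cdot\nabla\omega$. When we differentiate the first expression for $b$, the terms containing $\nabla u\cdot\nabla\omega$ cancel, and
\[
b'(t)=\int_{\Td}\chi'(\omega)\big(\rho|\nabla\omega|^2+\mu_n'(p)|\partial_tp|^2\big).
\]
Now $\int\zeta^2b'=b(T)-2\int\zeta\zeta'b$. The second expression for $b$, Young's inequality and Lemma \ref{lemU} give
\[
\int_{Q_0}\zeta^2\chi'(\omega)\mu_n'(p)|\partial_tp|^2\le b(T)+\int_{Q_0}\zeta'^2\rho|\nabla u|^2\le b(T)+C .
\]
Since $\chi'(\omega)=1$ on $\{p\le\ell\}$, it remains to bound $b(T)$. At $t=T$ we have $p=\omega+e$, where $e:=\frac12|\nabla\Psi_n|^2$. Define
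\[
\Phi(\omega,e):=\int_{-\infty}^\omega\chi'(s)\mu_n(s+e)\,ds .
\]
Then $\partial_\omega\Phi=\rho\chi'(\omega)$, $0\le\partial_e\Phi\le\rho$ and $0\le\Phi\le F_n(p\wedge(\ell+1+e))$. Integrating by parts,
\[
b(T)=\int_{\Td}\big(\Phi\,\Delta\Psi_n+\partial_e\Phi\,\nabla\Psi_n\cdot\nabla e\big).
\]
We conclude because $(\Psi_n)$ is bounded in $C^{1,1}$ and $\rho(T,\cdot)$ has mass $1$.
\end{proof}

\begin{proposition}\label{propTrunc}
For every $\tau\in(0,T)$ there is $C$ such that, for every admissible $J$ and every $\ell\in\R$, the function $f=J(m\wedge\mu(\ell))$ belongs to $H^1(Q_\tau)$, with
\[
\int_{Q_\tau}|\nabla f|^2\le C,\qquad\int_{Q_\tau}|\partial_tf|^2\le C+C\limsup_{n\to\infty}\int_{\Td}G^*\big(p_n(T,\cdot)\wedge(\ell+C)\big).
\]
\end{proposition}
\begin{proof}
Let $j_n(p):=\int_0^1J(\mu(p+\ve_ns))\phi(s)ds$. By \eqref{adm} and Jensen's inequality, $|j_n(p)-j_n(q)|^2\le(p-q)(\tilde\mu_n(p)-\tilde\mu_n(q))$. Hence $(j_n')^2\le\tilde\mu_n'\le e^{-\ve_np}\mu_n'$.

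Fix $\ell'<\ell$. By Lemma \ref{lemEnergy}, the functions $j_n((\ell'\vee p_n)\wedge\ell)$ are bounded in $H^1(Q_\tau)$. Since $j_n\to J\circ\mu$ locally uniformly and $\mu(p_n)\to m$ a.e., we get
\begin{equation}\label{weak}
j_n\big((\ell'\vee p_n)\wedge\ell\big)\rightharpoonup J\big((\mu(\ell')\vee m)\wedge\mu(\ell)\big)\quad\text{weakly in }H^1(Q_\tau).
\end{equation}
The limit satisfies the stated bounds, because $e^{-\ve_n\ell'}\to1$ and $F_n\to G^*$ uniformly on $(-\infty,\ell+C]$. We then let $\ell'\to-\infty$, using the continuity of $J$ at $0$.
\end{proof}

We can now remove (Hpol) for all costs but the critical ones.

\begin{theorem}\label{thmPos}
Assume (HG) and (Hdata), and suppose that $G$ is not critical. Then $J(m)\in H^1_{loc}((0,T]\times\Td)$ for every admissible $J$, and in particular for every $J$ satisfying \eqref{QP}.
\end{theorem}
\begin{proof}
Given $\tau\in(0,T)$, there is a finite $\ell$ such that $m\le\mu(\ell)$ on $Q_\tau$. If $G$ is unbounded this is Proposition \ref{propUnb}, and if $G$ is hard we take $\ell=g(M)$. We conclude by Proposition \ref{propTrunc} and Lemma \ref{lemAdm}.
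\end{proof}

\begin{remark}
For critical $G$, Propositions \ref{propGap} and \ref{propTrunc} still give $\nabla J(m)\in L^2(Q_\tau)$ and $J(m)\in H^1_{loc}((0,T)\times\Td)$. Only the time derivative near $t=T$ is in question.
\end{remark}

\section{Loss of time regularity}\label{SecLoss}

In this section $G$ is critical, and we add one assumption.
\begin{description}
\item[(Hreg) --] $G\in C^2(0,M)$, $G''>0$, and $G''$ is non-decreasing on $[s_0,M)$ for some $s_0\in(0,M)$.
\end{description}
By the Cauchy--Schwarz inequality, a Lipschitz function $J$ with $(J')^2\le G''$ a.e.\ is then admissible.

\begin{lemma}\label{lemTrace}
For $0<a<b<M$ and $\tau\in(0,T)$, we have $(a\vee m)\wedge b\in H^1(Q_\tau)$. The density has a representative which is continuous in $t\in(0,T]$ for a.e.\ $x$, with $m(T,\cdot)=m_T$. Moreover $\mu(p_n(T,\cdot))\to m_T$ in measure.
\end{lemma}
\begin{proof}
A small multiple of $s\mapsto(a\vee s)\wedge b$ is admissible, so the first claim follows from Proposition \ref{propTrunc}. These truncations of $m$ are continuous in $t$ for a.e.\ $x$, and converge uniformly to $m$ as $a\to0$ and $b\to M$. This gives the representative. By dominated convergence, its value at $T$ is the weak limit $m_T$.

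Apply \eqref{weak} to the same function, with $\ell'=g(a)$ and $\ell=g(b)$. The trace operator is compact, so $(a\vee\mu(p_n(T,\cdot)))\wedge b\to(a\vee m_T)\wedge b$ in $L^2(\Td)$. Since $a$ and $b$ are arbitrary, the last claim follows.
\end{proof}

We always use this representative. The truncations define $\partial_tm$ a.e.\ on $\{0<m<M\}$. Fix $\tau\in(0,T)$, and for $0\le h<M-s_0$ set
\[
\mathcal E(h):=\int_{Q_\tau\cap\{s_0<m<M-h\}}G''(m)|\partial_tm|^2,\qquad\delta_h(x):=(M-m_T(x))\vee h .
\]
Let $\Gamma(r):=g(M-r)_+$ for $0\le r\le M$, and $\Gamma(r):=0$ for $r>M$. Thus $\Gamma(0)=+\infty$, and $\Gamma(\delta_0)$ is the positive part of the final pressure $g(m_T)$.

\begin{theorem}\label{thmTwo}
Let $G$ be critical, and assume (HG), (Hreg) and (Hdata). Let $c_0$ be the constant of Proposition \ref{propGap}. There is $C$ such that, for all $h\in[0,M-s_0)$,
\[
\frac{c_0}{16}\int_{\Td}\Gamma(2\delta_h)\,dx-C\;\le\;\mathcal E(h)\;\le\;C\int_{\Td}\Gamma(\delta_h)\,dx+C .
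\]
In particular, if $\Gamma(r)\le C'\Gamma(2r)$ for small $r$, then $\mathcal E(0)<+\infty$ if and only if $g(m_T)_+\in L^1(\Td)$.
\end{theorem}
\begin{proof}
By monotone convergence we may assume $h>0$. Let $k:=M-h$ and $H(s):=\int_{s_0}^{s\vee s_0}\sqrt{G''}$. The function $H(\cdot\wedge k)$ is admissible, and $\mathcal E(h)=\int_{Q_\tau}|\partial_tH(m\wedge k)|^2$.

For the upper bound we apply Proposition \ref{propTrunc} with $\ell=g(k)$. Since $\mu\le M$ and $p\le g(\mu(p))$,
\[
G^*(p\wedge(\ell+C))\le C+M(p\wedge\ell)_+\le C+M\,g(\mu(p)\wedge k)_+ .
\]
The function $g(\cdot\wedge k)_+$ is continuous on $[0,M]$, and $g(m_T\wedge k)_+=\Gamma(\delta_h)$. So the bound follows from Lemma \ref{lemTrace}.

For the lower bound, fix $x$ outside a null set, write $\delta=\delta_h(x)$, and let
\[
f(t):=H(M-\delta)-H(m(t,x)\wedge k).
\]
Then $f\in H^1(\tau,T)$ and $f(T)=0$. Let $s_1:=s_0\vee\big(M-c_0\min\{T-\tau,T/2\}\big)$, and suppose that $M-2\delta>s_1$. Consider the times $t$ for which $s:=M-c_0(T-t)$ lies in $(s_1,M-2\delta)$. For these times \eqref{lin} gives $m(t,x)\le s$. By the monotonicity of $G''$,
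\[
f(t)\ge H(M-\delta)-H(s)\ge\sqrt{G''(s)}\,(M-\delta-s)\ge\frac{c_0}2\sqrt{G''(s)}\,(T-t).
\]
Hardy's inequality now gives
\[
\int_\tau^T|f'|^2dt\ge\frac14\int_\tau^T\frac{f^2\,dt}{(T-t)^2}\ge\frac{c_0}{16}\int_{s_1}^{M-2\delta}G''(s)ds\ge\frac{c_0}{16}\big(\Gamma(2\delta)-g(s_1)_+\big).
\]
If $M-2\delta\le s_1$, the last quantity is non-positive, so it is again a lower bound for $\int|f'|^2$. It remains to integrate in $x$.
\end{proof}

The lower bound for $\mathcal E(0)$ is infinite as soon as $m_T=M$ on a set of positive measure. We show that this happens wherever the final cost is sufficiently low.

\begin{proposition}\label{propSat}
There is $C_*$, depending only on $d$, $T$ and $G$, such that $m_T=M$ a.e.\ on the set $\{\Psi<\int\Psi\,dm_T-C_*\}$.
\end{proposition}
\begin{proof}
We set
\[
C_*:=\frac{2d}T-\frac T2\min G+\int_{T/2}^T\Gamma\big(c_0(T-t)\big)dt,
\]
which is finite because $G(M)<+\infty$. Suppose that the claim is false. For a.e.\ $x$ with $m_T(x)<M$, Lemma \ref{lemTrace} and \eqref{lin} give $\max_{[T/2,T]}m(\cdot,x)<M$. Hence there are $\eta>0$ and a set $A$ of positive measure such that $\Psi<\int\Psi\,dm_T-C_*$ on $A$ and $m\le M-\eta$ on $[T/2,T]\times A$.

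Let $X$ and $Y$ be independent random points of $[0,1)^d$, with densities $m_{T/2}$ and $\mathbf 1_A/|A|$. Consider the path that goes from $X$ to $Y$ at constant speed during $[T/2,3T/4]$ and then stays at $Y$. Let $\nu_t$ be the law of its position at time $t$. The density of $\nu_t$ is at most $2^d\max\{M,1/|A|\}$, and $\nu$ solves the continuity equation with kinetic energy at most $2d/T$.

On $Q_{T/2}$ we replace $m$ with $(1-\ve)m+\ve\nu$, and we combine the momenta in the same way. By \eqref{lin} and the choice of $A$, $m$ is bounded away from $M$ on $\{\nu>0\}$. For small $\ve$, convexity and $G(0)=0$ give
\[
G((1-\ve)m+\ve\nu)\le(1-\ve)G(m)+\ve\nu\,g(m+\ve\nu)_+ ,
\]
where $\nu\,g(m+\ve\nu)_+$ is uniformly bounded. We compare the two costs, using the convexity of the kinetic energy, divide by $\ve$, and let $\ve\to0$. The optimality of $m$ gives
\[
0\le\frac{2d}T-\int_{Q_{T/2}}G(m)+\int_{Q_{T/2}}\nu\,g(m)_++\frac1{|A|}\int_A\Psi-\int_{\Td}\Psi\,dm_T .
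\]
By \eqref{lin}, the first three terms add up to at most $C_*$. This contradicts the choice of $A$.
\end{proof}

We also need a function satisfying \eqref{QP} which detects the whole energy $\mathcal E(0)$.

\begin{lemma}\label{lemJ}
There is a function $J_0$, piecewise affine on compact subsets of $[0,M)$, which satisfies \eqref{QP} and $(J_0')^2\ge G''/2$ a.e.\ on $(s_0,M)$.
\end{lemma}
\begin{proof}
Since $G''$ is unbounded near $M$, there are $r_i\uparrow M$ with $r_0=s_0$ and $G''(r_{i+1})=2G''(r_i)$. On the cell $[r_i,r_{i+1}]$ we set
\[
J_0(s):=\sqrt{G''(r_i)}\,\min\{s-r_i,\,r_{i+1}-s\},
\]
and we set $J_0=0$ outside the cells. With $b=\mu(p)$, we have
\[
G(s)+G^*(p)-sp\ge\int_b^s(s-r)G''(r)\,dr .
\]
If $s$ and $b$ lie in the same cell, the integral is at least $\frac12G''(r_i)(s-b)^2$. Otherwise, the two end pieces of the interval of integration, contained in the cells of $s$ and of $b$, contribute at least $\frac12J_0(s)^2$ and $\frac12J_0(b)^2$. In both cases the integral is at least $\frac12|J_0(s)-J_0(b)|^2$. So \eqref{QP} holds with $J_*=J_0\circ\mu$.
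\end{proof}

We arrive at the converse of Theorem \ref{thmPos}.

\begin{theorem}\label{thmNeg}
Let $G$ be critical and satisfy (HG) and (Hreg). Let $\Psi_0\in C^{1,1}(\Td)$ attain its minimum on a set of measure less than $1/M$. There is $\lambda_0$ such that, for $\Psi=\lambda\Psi_0$ with $\lambda>\lambda_0$, for every $\overline{m_0}$ of finite cost and every $\tau\in(0,T)$,
\[
|\{m_T=M\}|>0\qquad\text{and}\qquad\partial_tJ_0(m)\notin L^2(Q_\tau).
\]
Consequently, for any $d\ge1$, any $T>0$ and any $G$ satisfying (HG) and (Hreg), the following are equivalent:
\begin{itemize}
\item[(i)] $J(m)\in H^1_{loc}((0,T]\times\Td)$ for all $J$ satisfying \eqref{QP} and all data satisfying (Hdata);
\item[(ii)] the same holds for the data $\overline{m_0}=1$, $\Psi=\lambda\cos(2\pi x_1)$, for all $\lambda>0$;
\item[(iii)] $G$ is not critical.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\psi$ be the minimum of $\int\Psi_0\varrho$ over the probability densities $\varrho\le M$. No such density is concentrated on a set of measure less than $1/M$, so $\psi>\min\Psi_0$. We take $\lambda_0:=C_*/(\psi-\min\Psi_0)$. Since $\int\Psi\,dm_T\ge\lambda\psi$, the open set in Proposition \ref{propSat} is non-empty for $\lambda>\lambda_0$. Then $\mathcal E(0)=+\infty$ by Theorem \ref{thmTwo}.

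If $\partial_tJ_0(m)$ were in $L^2(Q_\tau)$, it would be equal to $J_0'(m)\partial_tm$ a.e.\ on $\{s_0<m<M\}$, by the chain rule applied to the truncations. This would give $\mathcal E(0)\le2\int_{Q_\tau}|\partial_tJ_0(m)|^2<+\infty$, a contradiction.

This proves the first statement, and also that (ii) implies (iii). Theorem \ref{thmPos} shows that (iii) implies (i), of which (ii) is a special case.
\end{proof}

For explicit costs, the natural choices of $J$ already fail, and the loss can be measured exactly.

\begin{corollary}\label{corEx}
Let $1<M<+\infty$, and let $G$ be one of the costs below, extended by $+\infty$ beyond $M$. Let $\Psi=\lambda\Psi_0$ with $\Psi_0$ and $\lambda>\lambda_0$ as in Theorem \ref{thmNeg}, and let $\tau\in(0,T)$.
\begin{itemize}
\item[(a)] Let $G(s)=s\log s+(M-s)\log(M-s)-M\log M$. Then $\sqrt s$ and $\sqrt{M-s}$ satisfy \eqref{QP}, $\mathcal E(h)$ is comparable to $\log(1/h)$ as $h\to0$, and
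\[
\sqrt m\in H^1(Q_\tau),\qquad\sqrt{M-m}\notin H^1(Q_\tau).
\]
\item[(b)] Let $G(s)=M^\gamma-(M-s)^\gamma$ with $0<\gamma<1$. Then $J(s)=(M-s)^{\gamma/2}$ satisfies \eqref{QP}, $\mathcal E(h)$ is comparable to $h^{\gamma-1}$ as $h\to0$, and for $r\ge1$
\[
J(m)\in W^{1,r}(Q_\tau)\iff r<\frac2{2-\gamma}.
\]
\end{itemize}
In particular, no exponent $r>1$ is valid for all critical costs.
\end{corollary}
\begin{proof}
Both costs are critical and satisfy (Hreg). With $b=\mu(p)$, we have $G(s)+G^*(p)-sp\ge G(s)-G(b)-g(b)(s-b)$. In case (a), \eqref{QP} follows from $s\log(s/b)-s+b\ge(\sqrt s-\sqrt b)^2$, applied to $(s,b)$ and to $(M-s,M-b)$. In case (b), put $\xi=(M-s)/(M-b)$. Then \eqref{QP} reduces to $1-\xi^\gamma+\gamma(\xi-1)\ge c(\xi^{\gamma/2}-1)^2$. This holds because the quotient of the two expressions extends to a positive continuous function on $[0,\infty)$ which tends to $+\infty$.

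The rates for $\mathcal E(h)$ follow from Theorem \ref{thmTwo}, since $\delta_h\ge h$ with equality on $\{m_T=M\}$. For small $h$, let $S_h:=Q_\tau\cap\{M-2h\le m<M-h\}$. By \eqref{lin}, $|S_h|\le Ch$. In view of Proposition \ref{propTrunc}, the positive statements follow if the integrals of the time derivatives over $S_h$ are summable over dyadic $h$.

In case (a), $\int_{S_h}|\partial_tm|^2\le2h\,\mathcal E(h)\le Ch\log(1/h)$, which gives $\sqrt m\in H^1(Q_\tau)$. The square of the derivative of $\sqrt{M-s}$ is comparable to $G''$ on $(s_0,M)$, so $\mathcal E(0)=+\infty$ gives $\sqrt{M-m}\notin H^1(Q_\tau)$.

In case (b), H\"older's inequality gives, for $r<2$,
\[
\int_{S_h}|J'(m)\partial_tm|^r\le C\,\mathcal E(h)^{r/2}|S_h|^{1-r/2}\le Ch^{1-r(2-\gamma)/2},
\]
which is summable if $r<2/(2-\gamma)$. Now let $r=2/(2-\gamma)>1$. For a.e.\ $x$ with $m_T(x)=M$, the continuous function $J(m(\cdot,x))$ vanishes at $T$ and is at least $(c_0(T-t))^{\gamma/2}$ near $T$. Thus $J(m(t,x))/(T-t)$ is not in $L^r(\tau,T)$. By Hardy's inequality in $L^r$, $J(m(\cdot,x))\notin W^{1,r}(\tau,T)$, and this happens on a set of $x$ of positive measure.
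\end{proof}

\begin{remark}
In the situation of the first statement of Theorem \ref{thmNeg}, the MFG system with final condition $u(T,\cdot)=\Psi$ has no solution with $u\in C^1(\overline{Q_0})$. Indeed, by \eqref{gap} its density $\mu(p_u)$ would be optimal, and it would be bounded away from $M$. This is analogous to the appearance of a final price under the density constraint of \cite{CMS}.
\end{remark}

\begin{remark}
Some regularity of $G$ is needed in Theorem \ref{thmNeg}. By \eqref{adm}, an admissible $J$ is locally absolutely continuous on $(0,M)$, with $(J')^2\le g'$ a.e. So if $g$ is strictly increasing with $g'=0$ a.e., only constants satisfy \eqref{QP}. We do not classify the critical costs that violate (Hreg).
\end{remark}

\end{document}
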